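\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage[margin=1in]{geometry}
\newtheorem{Theo}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\pf}{\noindent\textit{Proof. }}
\newcommand{\fin}{\hfill$\Box$\medskip}

\begin{document}

\begin{center}
{\Large\textbf{Minimax dimension reduction for convex links and the optimality of functional average variance estimation}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent\textbf{Abstract.} Rates for estimating the EDR space usually require a lower bound on an eigenvalue of an inverse regression operator. We drop this requirement and judge an estimated space by the prediction accuracy that it gives up. For a Gaussian functional predictor with unknown covariance, $K$ directions in the span of $D$ basis functions, and a smooth convex link, we prove that the minimax risk is
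\[
\min\Big\{1,\ \frac{KD}{n}+K\sqrt{\frac Dn}\;n^{-2/(K+3)}\Big\}
\]
up to an absolute power of $\log n$, uniformly over $CK\le D\le n$. Kernel functional average variance estimation (FAVE) with a constant bandwidth attains this risk when $K\ge\log n$. In that range every method needs about $DK^2$ observations, although the space has only $DK$ parameters. For fixed $K$ and an infinite expansion of smoothness $s$, the rate of the functional linear model is attainable if and only if $s(K-1)\le2$.

\section{Introduction}

Let $Y$ be a real response and $X$ a random element of $\mathcal H=L^2([0,1])$. Dimension reduction in the sense of Li \cite{li} looks for the effective dimension-reduction (EDR) space, spanned by $\beta_1,\dots,\beta_K$, in a model such as
\begin{equation}\label{model}
Y=g\big(\langle\beta_1,X\rangle,\dots,\langle\beta_K,X\rangle\big)+\varepsilon .
\end{equation}
Inverse regression promises to find this space without estimating $g$, and so without the curse of dimensionality. Sliced inverse regression was extended to curves by Ferr\'e and Yao \cite{ferre}. Sliced average variance estimation (SAVE, \cite{cook}), which also detects symmetric links, was extended by Lian and Li \cite{lian}. Its kernel version \cite{zhu} was carried over to curves, under the name FAVE, by Affossogbe, Nkiet and Ogouyandjou \cite{ano}. They proved consistency, assuming that their operator has rank $K$. Forward methods fit $g$ together with the directions \cite{xia,chm}, and can be efficient at a fixed link \cite{ma}.

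Minimax theory is available for sliced inverse regression, with vector \cite{lin,huang} and functional \cite{chen} predictors. It assumes a lower bound on the $K$th eigenvalue of $\Var(\E(X|Y))$. Such a bound says that each direction which matters for prediction is clearly visible in a simple moment, which is the point in doubt. This leaves three questions. How well can dimension be reduced with no eigenvalue condition? Does the unknown link then cost anything? Can a forward method always improve on second moments?

We answer these questions for smooth convex links. This class contains the positive quadratic forms that are the standard examples for SAVE, including Model~2 of \cite{ano}. The answer is expressed by
\begin{equation}\label{rate}
r=r(n,D,K)=\frac Dn+\sqrt{\frac Dn}\;n^{-2/(K+3)},
\end{equation}
where $D$ is the number of basis functions. The minimax risk is $\min(1,Kr)$, up to logarithms. The second term of $r$ is the geometric mean of the parametric rate $D/n$ and the rate $n^{-4/(K+3)}$ for a twice differentiable function of $K-1$ variables. Thus the link has a cost as soon as $K\ge2$, but the risk never exceeds $K\sqrt{D/n}$. We prove that FAVE achieves this last bound, so no method improves on it by more than logarithms when $K\ge\log n$. Without convexity the full curse of dimensionality returns.

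The closest earlier work is that of Vempala \cite{vempala}. He showed that conditioning a Gaussian vector on a convex set reduces its variance in each relevant direction, and deduced a polynomial sample bound, without eigengap, for finding a subspace on which a convex classifier can be learned; see also \cite{dns}. Our bound for FAVE rests on the same principle. It also uses Stein's identity, as in principal Hessian directions \cite{phd}, and the Poincar\'e bound from the theory of active subspaces \cite{cdw}. Quadratic statistics on cells and priors with random signs come from nonparametric testing \cite{ingster}. To our knowledge the rate (\ref{rate}), the estimator which attains it for small $K$, and the lower bounds are new.

Section 2 gives the assumptions and the loss, Section 3 the estimators, and Section 4 the theorems. The proofs are in Section 5.

\section{Functional average variance and the loss of a reduction}

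Put $U=(\langle\beta_k,X\rangle)_{k\le K}$. We consider the following assumptions.

\medskip
\noindent$(\mathscr A_1)$: $X$ is centered and Gaussian with injective covariance operator $\Gamma$, and the $\beta_k$ are normalized so that $U\sim N(0,I_K)$;

\medskip
\noindent$(\mathscr A_2)$: $\varepsilon\sim N(0,\sigma^2)$ is independent of $X$, and $\sigma\le1$;

\medskip
\noindent$(\mathscr A_3)$: $\nabla g$ is $1$-Lipschitz, $|\E g(U)|\le1$ and $\E|\nabla g(U)|^2\le1$;

\medskip
\noindent$(\mathscr A_4)$: $g$ is convex.

\medskip
\noindent The quantities $\Gamma$, $\sigma$ and $g$ are unknown. The link may depend weakly, or not at all, on some of its arguments, so $K$ is only an upper bound on the dimension.

A direction on which $g$ hardly depends cannot be estimated, but little is lost by missing it. We therefore define the loss of a finite-dimensional space $E\subset\mathcal H$ by
\[
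L(E)=\E\Big[\big(\E(Y|X)-\E(Y\,|\,\langle b,X\rangle,\ b\in E)\big)^2\Big].
\]
This is the increase in the best mean squared prediction error when $X$ is replaced by its reduction. The Gaussian Poincar\'e inequality gives $L(E)\le\Var g(U)\le1$.

Fix linearly independent functions $\phi_1,\phi_2,\dots$ and let $S_D$ be the span of the first $D$. Let $W=(\langle\phi_j,X\rangle)_{j\le D}$, let $\Sigma$ be its covariance matrix, and put $Z=\Sigma^{-1/2}W$. In these coordinates the operator studied in \cite{lian,ano} corresponds to
\[
\Lambda=\E\big[(I-\Var(Z|Y))^2\big].
\]
We assume nothing about the spectrum of $\Lambda$ or that of $\Sigma$.

\medskip
\noindent\textbf{Notation.} We put $\ell=\log n$ and take $n$ larger than an absolute constant. The letter $C$ denotes absolute constants. We write $a\lesssim b$ if $a\le C\ell^Cb$, and $a=O^*(b)$ if $|a|\lesssim b$. The norm $\|\cdot\|$ is the operator norm, and $\mathbf e_i$ are the coordinate vectors.

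\section{Estimators of the EDR space}

Let $(X_i,Y_i)_{i\le n}$ be independent copies of $(X,Y)$, and let $K<D\le n$.

\subsection{Kernel FAVE}

Put $\widehat\Sigma=n^{-1}\sum_iW_iW_i^\top$ and $\widehat Z_i=\widehat\Sigma^{-1/2}W_i$. Let $\mathsf k\le1$ be a symmetric probability density on $[-1,1]$. With $w_i(y)=\mathsf k(Y_i-y)/n$, define
\[
\widehat f=\sum_iw_i,\qquad \widehat m=\sum_iw_i\widehat Z_i,\qquad
\widehat M=\sum_iw_i\widehat Z_i\widehat Z_i^\top,\qquad \widehat f_e=\max(\widehat f,D/n),
\]
\[
\widehat\Delta=\widehat fI-\widehat M+\frac{\widehat m\widehat m^\top}{\widehat f_e},
\qquad \widehat\Lambda=\int\frac{\widehat\Delta(y)^2}{\widehat f_e(y)}\,dy .
\]
Let $\widehat\eta_1,\dots,\widehat\eta_K$ be leading eigenvectors of $\widehat\Lambda$. The estimator $\widehat E$ is spanned by the functions $\sum_j(\widehat\Sigma^{-1/2}\widehat\eta_k)_j\phi_j$. It uses the kernel moments and the trimmed density of \cite{ano}, arranged so that $\widehat\Lambda$ is positive semidefinite. The bandwidth is $1$ for all $n$.

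\subsection{A localized estimator}

We now define an estimator $\widetilde E$. If $K>\ell/(30\log\ell)$, put $\widetilde E=\widehat E$. Otherwise we test, for each direction $v$, whether the derivative of the regression function along $v$ vanishes. By convexity this derivative is monotone in one index. Fine resolution is therefore needed only in the other $K-1$ indices, and the approximation error will be bounded by a linear functional that can itself be estimated.

\medskip
\noindent\textit{Cells.} For $B\subset\R^K$, let $p_B$ be its standard Gaussian measure. Cut $\R^K$ into the boxes $\tau(\mathbf j+[0,1)^K)$, $\mathbf j\in\mathbb Z^K$, where $\tau=\ell^{-2}$. A box $B$ is \emph{retained} if $np_B\ge\ell^4$. Cut each of the last $K-1$ sides of a retained box into
\[
j_B=\big\lfloor(np_B/\ell^4)^{1/(K+3)}\big\rfloor
\]
equal parts. The resulting sets $c$ are the \emph{cells}. Put $B^\pm=B\pm\tau\mathbf e_1$, and call $B$ \emph{inner} if $B$, $B^+$ and $B^-$ are retained. Define weights $\omega_c$ by the following identity in the variables $\mu_c$:
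\begin{equation}\label{omega}
\sum_c\omega_c\mu_c=\sum_{B\text{ inner}}\frac{p_B}{j_B^2}\,(\mu_{B^+}-\mu_{B^-}),
\qquad \mu_B=\sum_{c\subset B}\frac{p_c}{p_B}\mu_c .
\end{equation}
On each interval $I=[j\tau,(j+1)\tau)$, let $\chi(t)$ be the multiple of $\sin^2(\pi t/\tau)$ whose Gaussian conditional mean given $I$ is $1$.

\medskip
\noindent\textit{Statistics.} To lighten notation, suppose that $n$ further observations are available; splitting the sample changes only constants. Let $\widetilde\Sigma$ be the matrix $\widehat\Sigma$ computed from them, and put $\widetilde Z_i=\widetilde\Sigma^{-1/2}W_i$ for $i\le n$.

Let $\zeta=n^{-20}$ and let $\mathcal V$ be a $\zeta$-net of the unit sphere of $\R^D$. For $v\in\mathcal V$, let $\mathcal F_v$ be a $\zeta$-net of the set of $K\times D$ matrices $F$ with singular values in $[1/2,2]$ and $Fv\in\R\mathbf e_1$. We take the nets inside these sets, with at most $n^{CKD}$ pairs $(v,F)$ in all. For each pair, let $\xi_i$ be
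\[
Y_i\big\{(v^\top\widetilde Z_i)\,\chi(t_i)-(Fv)_1\,\chi'(t_i)\big\},\qquad t_i=(F\widetilde Z_i)_1,
\]
clipped to $[-\ell^4,\ell^4]$. Put $n_c=\lfloor np_c/8\rfloor$. The pair is \emph{active} if every cell $c$ contains at least $2n_c$ of the points $F\widetilde Z_i$. In that case let $\bar\xi_c$ and $\bar\xi_c'$ be the averages of $\xi_i$ over the first $n_c$ and the next $n_c$ of those points, and set
\[
T(v,F)=\sum_cp_c\,\bar\xi_c\,\bar\xi_c'+\sum_c\omega_c\,\bar\xi_c .
\]
For other pairs set $T(v,F)=0$. Let $\widetilde P$ minimize
\begin{equation}\label{crit}
\max\big\{T(v,F):\ v\in\mathcal V,\ |Pv|\le\zeta,\ F\in\mathcal F_v\big\}
\end{equation}
over the orthogonal projectors $P$ of rank $K$. The criterion depends on $P$ only through a subset of $\mathcal V$, so this is a finite minimization. Finally, $\widetilde E$ consists of the functions $\sum_j(\widetilde\Sigma^{-1/2}\eta)_j\phi_j$ with $\eta$ in the range of $\widetilde P$.

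\section{Minimax study}

We begin with the upper bounds.

\begin{Theo}\label{upper}
Under $(\mathscr A_1)$ to $(\mathscr A_4)$, for all $K<D\le n$,
\[
\E L(\widehat E)-L(S_D)\lesssim K\sqrt{D/n},\qquad
\E L(\widetilde E)-L(S_D)\lesssim K\,r(n,D,K).
\]
\end{Theo}

\begin{remark}\upshape
The consistency theorems of \cite{ano} involve the rank of the operator, the smallest eigenvalue of the truncated covariance, and the smoothness of the conditional moments. None of these appears here. In exchange, we assume a Gaussian predictor and a convex link, and we use the loss $L$.
\end{remark}

The next theorem gives the matching lower bound. Let $\mathcal P(K,D)$ be the set of models that satisfy $(\mathscr A_1)$ to $(\mathscr A_4)$ with all $\beta_k\in S_D$, so that $L(S_D)=0$.

\begin{Theo}\label{lower}
There is an absolute constant $C_0\ge16$ such that, for $C_0K\le D\le n$, every estimator $E_n\subset\mathcal H$ of dimension at most $D/16$ satisfies
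\[
\sup_{\mathcal P(K,D)}\E L(E_n)\gtrsim\min\{1,K\,r(n,D,K)\}.
\]
This holds even if $\Gamma$ is known. If $K\ge2$ and $(\mathscr A_4)$ is dropped, the supremum is also $\gtrsim n^{-8/(K+7)}$.
\end{Theo}

\begin{remark}\upshape
For $K\ge\log n$ we have $n^{-2/(K+3)}\ge e^{-2}$, so FAVE is minimax optimal up to logarithms. The sample size needed for risk $\epsilon$ is then $DK^2/\epsilon^2$, up to logarithms, whereas counting parameters suggests $DK/\epsilon$. At the other end, for $K=2$ and fixed $D\ge2C_0$, the rate is $n^{-9/10}$. Hence the root-$n$ results that hold at a fixed link cannot be made uniform, even for a loss that discounts weak directions.
\end{remark}

We now allow infinite expansions. For $s>0$, let $\mathcal Q(K,s)$ be the set of models that satisfy $(\mathscr A_1)$ to $(\mathscr A_4)$ and $L(S_j)\le j^{-2s}$ for all $j\ge K$. For a linear link this is a decay condition on the expansion of the slope, and the corresponding prediction rate is $n^{-2s/(2s+1)}$.

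\begin{Theo}\label{func}
Fix $K\ge1$ and $s>0$. For all large $n$, with the infimum taken over estimators of dimension $K$,
\[
n^{-\rho}\lesssim\inf_{E_n}\sup_{\mathcal Q(K,s)}\E L(E_n)\lesssim n^{-\rho},
\qquad
\rho=\begin{cases}\dfrac{2s}{2s+1}&\text{if }s(K-1)\le2,\\[3mm]
\dfrac{2s}{4s+1}\cdot\dfrac{K+7}{K+3}&\text{if }s(K-1)>2.\end{cases}
\]
\end{Theo}

\begin{remark}\upshape
The best $D$ depends on $s$. Since $L$ decreases when the space grows, the sum of the spaces $\widetilde E$ over dyadic $D\le n$ attains $n^{-\rho}$ for every $s$, with dimension at most $K\log_2n$. The proof of the lower bound covers estimators of that dimension too.
\end{remark}

\begin{remark}\upshape
We have not optimized the powers of $\log n$. FAVE requires only matrix computations, but $\widetilde E$ involves an exhaustive search. We do not know whether its rate can be attained in time polynomial in $n$ and $D$.
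\end{remark}

\section{Proofs}

\subsection{Preliminary results}

Write $U=HZ+U'$, where $\|H\|\le1$ and $U'$ is independent of $Z$. The function $g_D(z)=\E g(Hz+U')$ is the regression of $Y$ on $Z$. It satisfies $0\preceq\nabla^2g_D\preceq I$ almost everywhere and $\E|\nabla g_D|^2\le1$. Let $S\subset\R^D$ be a space of dimension $K$ containing the range of $H^\top$, with projector $P_S$. Then $g_D$ depends only on $P_SZ$, and $(I-P_S)Z$ is independent of $(Y,P_SZ)$.

The function $|\nabla g|$ is $1$-Lipschitz, so $|\nabla g(U)|$ is sub-Gaussian, and so is $|\nabla g_D(Z)|$. The Gaussian inequality $\|g-\E g\|_{L^q}\le C\sqrt q\,\|\nabla g\|_{L^q}$ then shows that $Y$ is sub-exponential. All the constants are absolute. Put $G=\E[\nabla g_D\nabla g_D^\top]$, so that $\|G\|\le1$.

\begin{lemma}\label{poinc}
Let $E\subset S_D$, and let $Q$ be the projector onto the vectors $w$ such that $w^\top Z$ is independent of $(\langle b,X\rangle)_{b\in E}$. Then $L(E)\le L(S_D)+K\|QGQ\|$. Moreover, for every $w\in\R^D$,
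\begin{equation}\label{stein}
w^\top Gw\le\big(\E[Y\,w^\top Z]\big)^2+\E\big[Y\{(w^\top Z)^2-|w|^2\}\big].
\end{equation}
\end{lemma}

\pf By orthogonality and the Poincar\'e inequality in the variables $QZ$,
\[
L(E)-L(S_D)=\E\Var\big(g_D(Z)\,|\,(I-Q)Z\big)\le\tr(QGQ),
\]
and $G$ has rank at most $K$. Next, $(\nabla^2g_D)^2\preceq\nabla^2g_D$, so
\begin{equation}\label{coco}
|\nabla\partial_wg_D|^2\le\partial_w^2g_D .
\end{equation}
Hence $\E(\partial_wg_D)^2\le(\E\,\partial_wg_D)^2+\E\,\partial_w^2g_D$. Gaussian integration by parts gives (\ref{stein}). \fin

In the next two lemmas, $K\le\ell/(30\log\ell)$. We put $N=n^{(K-1)/(K+3)}$, so that $r=(D+\sqrt{DN})/n$.

\begin{lemma}\label{cells}
\textup{(i)} The cells lie in the ball of radius $2\sqrt\ell$ and satisfy $p_c\ge\ell^4/(2n)$. Their number is $O^*(N)$, and $\sum_c\omega_c^2/p_c\lesssim N/n$.

\noindent\textup{(ii)} Let $x\sim N(0,I_K)$. Let $\psi$ be Lipschitz, with $|\nabla\psi|^2\le2\partial_1\psi$ almost everywhere and $\E\psi^2\le4$. Put $\mu_c=\E[\psi(x)\chi(x_1)\,|\,x\in c]$. Then $\sum_c\omega_c\mu_c\ge0$ and
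\[
\E\psi^2\le C\Big(\sum_cp_c\mu_c^2+\sum_c\omega_c\mu_c\Big)+O^*(\sqrt N/n).
\]
\end{lemma}

\pf (i) A retained box meets the ball of radius $\sqrt{2\ell}$ and has diameter less than $1$. On the union of such a box and its translates by $\pm\tau\mathbf e_1$ and $\pm2\tau\mathbf e_1$, the Gaussian density varies by a factor at most $2$. Thus $p_c\ge p_B/(2j_B^{K-1})\ge\ell^4/(2n)$. Also $\chi\le C$ and $|\chi'|\le C\ell^2$ on the cells.

At most $J=\ell^{3K}$ boxes meet the ball of radius $3\sqrt\ell$. By H\"older's inequality,
\[
\sum_{B\text{ retained}}(np_B)^{(K-1)/(K+3)}\le NJ^{4/(K+3)}\le\ell^{12}N .
\]
This bounds the number of cells. Together with (\ref{omega}), it also gives
$\sum_c\omega_c^2/p_c\le C\sum_Bp_Bj_B^{-4}\lesssim N/n$.

(ii) Write $x=(x_1,x')$. For a box $B=I\times B'$ put
\[
\psi_B(x')=\E[\psi(x_1,x')\chi(x_1)\,|\,x_1\in I].
\]
The conditional mean of $\psi_B$ on a cell $c\subset B$ is $\mu_c$, and on $B$ it is $\mu_B$. Since $\psi$ is nondecreasing in $x_1$,
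\begin{equation}\label{sandwich}
\psi_{B^-}(x')\le\psi(x_1,x')\le\psi_{B^+}(x')\qquad(x\in B).
\end{equation}
Therefore each term on the right of (\ref{omega}) is nonnegative. For an inner box, Jensen's inequality and (\ref{sandwich}) give
\[
|\nabla\psi_B|^2\le\frac C\tau\int_I\partial_1\psi\,dx_1\le\frac C\tau(\psi_{B^+}-\psi_{B^-}).
\]
Apply the Poincar\'e inequality in $x'$ on each cube of side $\tau/j_B$. Its constant is at most $C(\tau/j_B)^2$ in every dimension. We obtain
\begin{equation}\label{local}
\E[\psi_B^2\mathbf 1_B]\le\sum_{c\subset B}p_c\mu_c^2+C\frac{p_B}{j_B^2}(\mu_{B^+}-\mu_{B^-}).
\end{equation}
If $np_B\ge2\ell^4$, then $B^+$ and $B^-$ are inner, and (\ref{sandwich}) yields
$\E[\psi^2\mathbf 1_B]\le2\sum_\pm\E[\psi_{B^\pm}^2\mathbf 1_{B^\pm}]$.
Summing (\ref{local}) handles all these boxes.

The other boxes have total measure at most $2J\ell^4/n+n^{-2}$. This is $O^*(\sqrt N/n)$, because $J\le n^{1/10}\le\sqrt N$ for $K\ge2$, and $J=\ell^3$ for $K=1$. Since $|\nabla\psi|\le2$, the variable $\psi(x)$ is sub-Gaussian, so these boxes contribute $O^*(\sqrt N/n)$. \fin

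Write $\widetilde Z=AZ$, where $A=\widetilde\Sigma^{-1/2}\Sigma^{1/2}$. In the next lemma we condition on $A$ and suppose that
\begin{equation}\label{white}
\|A^\top A-I\|\le1/2,\qquad\|A^\top A-I\|\lesssim\sqrt{D/n}.
\end{equation}

\begin{lemma}\label{stat}
For a pair $(v,F)$, put $w=A^{-1}v$ and $\mu_c=\E[\xi\,|\,F\widetilde Z\in c]$. Then
\begin{equation}\label{mean}
\mu_c=\E\big[\partial_wg_D(Z)\,\chi((F\widetilde Z)_1)\,\big|\,F\widetilde Z\in c\big]+O^*(\sqrt{D/n}).
\end{equation}
With probability at least $1-1/n$, every active pair satisfies
\begin{equation}\label{dev}
\Big|T(v,F)-\sum_cp_c\mu_c^2-\sum_c\omega_c\mu_c\Big|\le\frac12\sum_cp_c\mu_c^2+O^*(r).
\end{equation}
\end{lemma}

\pf The singular values of $FA$ lie in $[1/3,3]$. By Lemma \ref{cells}(i), each event $\{F\widetilde Z\in c\}$ therefore has probability at least $n^{-C}$. Conditioning on it multiplies fixed moments of sub-exponential variables by at most a power of $\ell$. The probability that $F\widetilde Z$ lies in a cell and $\xi$ is clipped is at most $Ce^{-\ell^2/C}$, so clipping changes $\mu_c$ by less than $1/n$.

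Put $\Phi(z)=\chi((FAz)_1)\mathbf 1_c(FAz)$. We have $FAw\in\R\mathbf e_1$, and $\chi$ vanishes at the ends of each interval. Thus $\Phi$ is Lipschitz along $w$, and integration by parts gives
\[
\E[\partial_wg_D\;\Phi]=\E\big[Y\{(w^\top Z)\Phi-\partial_w\Phi\}\big].
\]
The definition of $\xi$ has $v^\top\widetilde Z$ in place of $w^\top Z$. The difference is $w^\top(A^\top A-I)Z$, a Gaussian variable with standard deviation $O^*(\sqrt{D/n})$. This proves (\ref{mean}).

Now fix a pair, condition on the cell to which each observation belongs, and suppose that the pair is active. By Hoeffding's lemma, the variables $\eta_c=\sqrt{p_c}(\bar\xi_c-\mu_c)$ and $\eta_c'=\sqrt{p_c}(\bar\xi_c'-\mu_c)$ are independent, centered and sub-Gaussian with variance parameter $\nu=C\ell^8/n$. The difference in (\ref{dev}) equals
\[
\sum_c\sqrt{p_c}\,\mu_c(\eta_c+\eta_c')+\sum_c\eta_c\eta_c'+\sum_c\frac{\omega_c}{\sqrt{p_c}}\eta_c .
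\]
Let $N'$ be the number of cells. By the Hoeffding and Bernstein inequalities, with probability at least $1-6e^{-u}$ its absolute value is at most
\[
C\Big(\nu u\sum_cp_c\mu_c^2\Big)^{1/2}+C\nu\big(\sqrt{N'u}+u\big)+C\Big(\nu u\sum_c\frac{\omega_c^2}{p_c}\Big)^{1/2}.
\]
Take $u=CKD\ell\lesssim D$, use Lemma \ref{cells}(i), and take a union bound over the pairs. \fin

\begin{lemma}\label{fano}
Let $V$ be a uniformly distributed $d\times q$ matrix with orthonormal columns, where $q<d$ and $d\ge3$. Let the data have law $P_V$, with Kullback--Leibler divergence at most $\mathcal I$ from a fixed law $P_0$. If $\Theta$ is a function of the data with $0\preceq\Theta\preceq I_d$ and $\tr\Theta\le d/8$, then
\[
\mathbb P\big(\tr(V^\top\Theta V)\ge q/2\big)\le C(\mathcal I+1)/(qd).
\]
\end{lemma}

\pf For fixed $\Theta$, the Hilbert--Schmidt norm of $\Theta^{1/2}V$ is $1$-Lipschitz in $V$ and has mean at most $\sqrt{q/8}$. A $1$-Lipschitz function on $SO(d)$ exceeds its mean by $t$ with probability at most $e^{-dt^2/C}$ \cite[Chapter 5]{meckes}. So the event has probability at most $e^{-qd/C}$ when $V$ and the data are independent. Their mutual information is at most $\mathcal I$. The data processing inequality, applied to the indicator of the event as in Fano's inequality, gives the result. \fin

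\subsection{Proof of the Theorems}

\subsubsection{Proof of Theorem \ref{upper}}

Since $L\le1$, we may assume that $D\le n/\ell^{C}$ for a large $C$, and ignore events of probability $C/n$. We use the standard bounds for Gaussian matrices and sub-exponential sums from \cite[Chapters 2 and 4]{versh}.

\medskip
\noindent\textit{Kernel FAVE.} A rotation of the $\widehat Z_i$ does not change $\widehat E$. So we may take $\widehat Z_i=AZ_i$, where in this part $A=(n^{-1}\sum_iZ_iZ_i^\top)^{-1/2}$. On an event $\mathcal E$ of probability at least $1-C/n$:
\begin{itemize}
\item[(a)] $\max_i|Y_i|\le C\ell$ and $\|A-I\|\lesssim\sqrt{D/n}$;
\item[(b)] the sample means of $YZ$ and $Y(ZZ^\top-I)$ are within $O^*(\sqrt{D/n})$ of their expectations;
\item[(c)] $\|\sum_{i\in\mathcal J}Z_iZ_i^\top\|\lesssim D+|\mathcal J|$ for every $\mathcal J\subset\{1,\dots,n\}$.
\end{itemize}
For (b), truncate $Y$ at $C\ell$ and apply Bernstein's inequality on a net of the sphere. For (c), take a union bound over $\mathcal J$. All integrals below are over $|y|\le C\ell+1$, where $\int\widehat f_e\lesssim1$.

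Let $m^0$, $M^0$ and $\Delta^0$ be computed from the $Z_i$ in place of the $\widehat Z_i$. Since $0\le w_i\le1/n$, applying (c) to the level sets of the weights gives $\|M^0\|\lesssim\widehat f_e$. Hence $|m^0|\le(\widehat f\|M^0\|)^{1/2}\lesssim\widehat f_e$ and $\|\widehat\Delta-\Delta^0\|\lesssim\widehat f_e\sqrt{D/n}$.

Put $Q=I-P_S$ and let $\E'$ denote expectation given $(Y_i,P_SZ_i)_{i\le n}$. Under $\E'$ the $QZ_i$ are independent standard Gaussian vectors of $S^\perp$. Since $\sum_iw_i^2\le\widehat f/n$, for each $y$,
\begin{gather*}
\E'\|Q(M^0-\widehat fI)Q\|^2\le C\Big(\frac{D\widehat f}n+\frac{D^2}{n^2}\Big),\\
\E'\|P_SM^0Q\|^2\le\frac{CD}n\|P_SM^0P_S\|,\qquad \E'|Qm^0|^2\le\frac{D\widehat f}n .
\end{gather*}
The bound $\|P_SM^0P_S\|\lesssim\widehat f_e$ holds on $\mathcal E$ and involves only the conditioning variables. Dividing by $\widehat f_e$ and integrating, we get $\E[\mathbf 1_{\mathcal E}\|Q\widehat\Lambda Q\|]\lesssim D/n$. By the min-max principle, the $(K+1)$th eigenvalue $\delta^2$ of $\widehat\Lambda$ satisfies
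\begin{equation}\label{delta}
\E[\mathbf 1_{\mathcal E}\,\delta]\lesssim\sqrt{D/n}.
\end{equation}

Work on $\mathcal E$, and let $v$ be a unit vector orthogonal to the $\widehat\eta_k$. The Cauchy--Schwarz inequality gives $\int|v^\top\widehat\Delta v|\lesssim\delta$. Since $\int(\widehat fI-\widehat M)=0$, it follows that $\int(v^\top\widehat m)^2/\widehat f_e\lesssim\delta$, and then $\int|v^\top\widehat Mv-\widehat f|\lesssim\delta$. The kernel is symmetric, so $\int y\,w_i(y)\,dy=Y_i/n$. Therefore
\[
\Big(\frac1n\sum_iY_i\,v^\top\widehat Z_i\Big)^2\lesssim\delta,\qquad
\Big|\frac1n\sum_iY_i\{(v^\top\widehat Z_i)^2-1\}\Big|\lesssim\delta .
\]
By (a), (b) and (\ref{stein}), we have $w^\top Gw\lesssim\delta+\sqrt{D/n}$ for $w=Av$. The same then holds for $w=A^{-1}v$, because $|Av-A^{-1}v|\lesssim\sqrt{D/n}$. The multiples of the vectors $A^{-1}v$ form the space discarded by $\widehat E$. Lemma \ref{poinc} and (\ref{delta}) give the first bound.

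\medskip
\noindent\textit{The localized estimator.} If $K>\ell/(30\log\ell)$, then $n^{2/(K+3)}\le\ell^{60}$ and the first bound implies the second. Otherwise we may assume (\ref{white}), (\ref{dev}) and $\max_i|\widetilde Z_i|\le n$. We may also assume:
\begin{itemize}
\item[(d)] every intersection of $2K$ half-spaces of $S$ with Gaussian measure $p\ge\ell^4/(4n)$ contains at least $np/2$ of the points $P_SZ_i$.
\end{itemize}
Indeed, this class of sets has shatter coefficient at most $(2n+1)^{2K(K+1)}$ on $2n$ points. By the relative Vapnik--Chervonenkis inequality \cite[Theorem 5.1]{bbl}, (d) fails with probability at most $4(2n+1)^{2K(K+1)}e^{-\ell^4/64}\le1/n$. Note also that, by Lemma \ref{cells}(i) and the Cauchy--Schwarz inequality,
\begin{equation}\label{small}
\sqrt{D/n}\,\sum_c|\omega_c|\lesssim r .
\end{equation}

Let $P_0$ be the projector onto $(A^{-1})^\top S$. If $|P_0v|\le\zeta$, then $|P_SA^{-1}v|\le2\zeta$, and (\ref{mean}) gives $\mu_c=O^*(\sqrt{D/n})$ for every $F$. By (\ref{dev}) and (\ref{small}), the criterion (\ref{crit}) is at most $O^*(r)$ at $P_0$. So it is at most $O^*(r)$ at $\widetilde P$.

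Now let $v\in\mathcal V$ satisfy $|\widetilde Pv|\le\zeta$, and put $w=A^{-1}v$. Choose a $K\times D$ matrix $O$ whose rows are an orthonormal basis of $S$, with $Ow=\alpha\mathbf e_1$ and $0\le\alpha\le2$. Then $\partial_wg_D(Z)=\psi(OZ)$, and by (\ref{coco}) the function $\psi$ satisfies the conditions of Lemma \ref{cells}(ii). Denote its cell means in that lemma by $\mu_c^*$.

There is an $F\in\mathcal F_v$ with $\|F-OA^{-1}\|\le\zeta$, so that $|F\widetilde Z_i-OZ_i|\le n^{-19}$ for all $i$. The $n^{-19}$-neighbourhood of the boundary of a cell has Gaussian measure at most $4Kn^{-19}$. This has two consequences. First, (d) applied to the cells with this neighbourhood removed shows that $(v,F)$ is active. Second, the events $\{F\widetilde Z\in c\}$ and $\{OZ\in c\}$ differ by an event of probability at most $n^{-18}$. Since $p_c\ge1/n$ and $|\chi'|\lesssim1$ on the cells, (\ref{mean}) gives $\mu_c=\mu_c^*+O^*(\sqrt{D/n})$. Hence, by (\ref{dev}) and (\ref{small}),
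\[
\frac14\sum_cp_c(\mu_c^*)^2+\sum_c\omega_c\mu_c^*\le T(v,F)+O^*(r)\lesssim r .
\]
Both sums on the left are nonnegative, so Lemma \ref{cells}(ii) yields $w^\top Gw=\E\psi^2\lesssim r$.

Every unit vector in the kernel of $\widetilde P$ is within $\zeta$ of such a $v$. The image of this kernel under $A^{-1}$ is the space discarded by $\widetilde E$. Lemma \ref{poinc} completes the proof. \fin

\subsubsection{Proof of Theorem \ref{lower}}

Take $\sigma=1$, and obtain $Z$ from $W$ by the Gram--Schmidt procedure. Write $Z=(x,z)$ with $x\in\R^k$, $z\in\R^d$, $0\le k<K$ and $d=D-k\ge D/2$. Our links depend on $x$ and $y=V^\top z$, where $V=(v_1,\dots,v_q)$ is as in Lemma \ref{fano} and $k+q\le K$.

Let $E$ have dimension at most $D/16$. Project the variables $\langle b,X\rangle$, $b\in E$, onto the orthogonal complement of the coordinates of $x$. Let $u^\top\Theta_Eu$ be the variance of the projection of $u^\top z$ onto the resulting space. Then $0\preceq\Theta_E\preceq I_d$ and $\tr\Theta_E\le d/8$. Adding $x$ to the conditioning variables can only decrease the loss. Keeping then only the part that is linear in $z$, given $x$, we obtain
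\begin{equation}\label{lin}
L(E)\ge\E\big[u(x)^\top(I-\Theta_E)u(x)\big],\qquad u(x)=\E[Yz\,|\,x].
\end{equation}

\medskip
\noindent\textit{Step 1: the term $D/n$.} Take $k=0$, $q=1$ and $g=\sqrt{D/(n\ell)}\,y$. The divergence from the model $g=0$ is $D/(2\ell)$. For $C_0$ and $n$ large, Lemma \ref{fano} and (\ref{lin}) show that the risk is $\gtrsim D/n$. This settles the case $K=1$.

\medskip
\noindent\textit{Step 2: random convex links.} If $2\le K\le2\lceil\ell\rceil$, take $k=K-1$ and $q=1$. For larger $K$, take $k=\lceil\ell\rceil$ and $q=\min(K-k,\lfloor\sqrt n\rfloor)$. Put
\[
h=n^{-1/(k+4)},\qquad a=h^2\ell^{-4},\qquad \kappa^2=\ell^{-2}\min\big\{1,\ qh^{-2}\sqrt{D/n}\big\}.
\]
In this proof, $c$ ranges over the cubes of the grid $h\mathbb Z^k$, and $c(x)$ is the cube containing $x$. Their Gaussian measures satisfy $p_c\le h^k$.

Let $b:\R^k\to[0,1]$ be a product of smooth periodic cutoffs that vanishes near the faces of the cubes, and equals $1$ when all coordinates are at distance at least $h/(8k)$ from $h\mathbb Z$. We can arrange that $|\nabla b|^2+\|\nabla^2b\|\le Ck^3h^{-2}$. The density of $x_j/h$ modulo $1$ is at most $2$, so $\mathbb P(b(x)=1)\ge1/2$.

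Let $\vartheta$ be a fixed smooth even cutoff, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. Put $\Psi(t)=a\,\vartheta(t/\ell)(e^{\kappa t}-1)$. Since $\kappa\ell\le1$,
\begin{equation}\label{psi}
|\Psi|\le\epsilon_1:=Ca\kappa\ell,\quad|\Psi(t)+\Psi(-t)|\le\epsilon_2:=Ca\kappa^2\ell^2,\quad|\Psi'|\le Ca\kappa,\quad|\Psi''|\le Ca .
\end{equation}
Let the $\theta_c$ be independent and uniform on $\{\pm\mathbf e_1,\dots,\pm\mathbf e_q\}$, and define
\[
g(x,y)=\frac1\ell\Big[\frac{|x|^2-k}4+\frac14\sum_{i=1}^q(|y_i|-\ell)_+^2+b(x)^2\,\Psi\big(\theta_{c(x)}^\top y\big)\Big].
\]
Thus each cube selects one hidden direction and a sign.

We check the Hessian of the bracket on a cube with $\theta_c=\pm\mathbf e_i$. Its $xx$ block is $I/2+O(k^3\ell^{-4})\succeq I/4$. If $|y_i|<\ell$, its $y_iy_i$ entry is $b^2\Psi''\ge0$. The mixed column then has squared norm
\[
4b^2|\nabla b|^2(\Psi')^2\le Ck^3\ell^{-4}\,b^2\Psi''\le\tfrac14b^2\Psi'',
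\]
so the Schur complement is nonnegative. If $|y_i|>\ell$, the $y_iy_i$ entry is $1/2+O(a)$ and the mixed column has norm $o(1)$. The other coordinates $y_j$ contribute only diagonal entries, equal to $0$ or $1/2$. The function $g$ is $C^1$, so it is convex and $\nabla g$ is $1$-Lipschitz. Finally $|\E g|\le1$ and $\E|\nabla g|^2\le Ck/\ell^2\le1$. Every such model belongs to $\mathcal P(K,D)$.

\medskip
\noindent\textit{Step 3: the information about $V$.} Deleting the terms $(|y_i|-\ell)_+^2$ changes the law of the sample by at most $2nqe^{-\ell^2/2}=o(1)$ in total variation. Delete them, and subtract the known quadratic in $x$. The response becomes $Y'=\ell^{-1}b(x)^2\Psi(\theta_{c(x)}^\top y)+\varepsilon$. Let $P_V$ be the law of this sample, averaged over $\theta$.

Let $P_0$ be the law under which the observations are independent and, given $X$, $Y'$ is distributed as $\ell^{-1}b(x)^2\Psi(t)+\varepsilon$ with a fresh standard normal $t$. This law does not involve $V$. The likelihood ratio of one observation is $\lambda(\theta_{c(x)}^\top y)$, where
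\[
\lambda(t)=\frac{\exp\{Y'm(t)-m(t)^2/2\}}{\E_{t'}\exp\{Y'm(t')-m(t')^2/2\}},\qquad m=\ell^{-1}b(x)^2\Psi .
\]
Note that $\E_t\lambda(t)=1$ for every $(x,Y')$. Let $\lambda_+$ and $\lambda_-$ be the even and odd parts of $\lambda-1$. By (\ref{psi}), Taylor's formula and $\epsilon_1^2\le C\epsilon_2$,
\[
|\lambda_+|\le C\epsilon_2e^{C|Y'|},\qquad|\lambda_-|\le C\epsilon_1e^{C|Y'|}.
\]
Hence
\[
\alpha_c:=\E_0[\mathbf 1_c(x)\lambda_+(t)^2]\le Cp_c\epsilon_2^2,\qquad
\gamma_c:=\E_0[\mathbf 1_c(x)\lambda_-(t)^2]\le Cp_c\epsilon_1^2 .
\]
Both are at most $1/n$, since $nh^{k+4}=1$.

Given $x_1,\dots,x_n$, different cubes are independent under both laws. So the divergence is at most $\sum_c\E\chi_c^2$, where $\chi^2_c$ is the conditional chi-square divergence for cube $c$. With $\theta$ and $\theta'$ independent copies of $\theta_c$,
\[
1+\E\chi_c^2=\E_{\theta,\theta'}\Big(1+\E_0\big[\mathbf 1_c(x)\{\lambda(\theta^\top y)-1\}\{\lambda(\theta'^\top y)-1\}\big]\Big)^n .
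\]
The inner expectation vanishes when $\theta\perp\theta'$. It equals $\alpha_c\pm\gamma_c$ when $\theta'=\pm\theta$, and each of these cases has probability $1/(2q)$. Therefore
\[
\E\chi_c^2\le\frac1q\big(e^{n\alpha_c}\cosh(n\gamma_c)-1\big)\le\frac Cq(n\alpha_c+n^2\gamma_c^2).
\]
Summing over the cubes,
\[
\mathrm{KL}(P_V\|P_0)\le\frac Cq\big(n\epsilon_2^2+n^2h^k\epsilon_1^4\big)\le\frac Cq\,nh^4\kappa^4\le CqD\ell^{-4}.
\]
By Lemma \ref{fano}, for $C_0$ and $n$ large, $\tr(V^\top\Theta_{E_n}V)<q/2$ with probability at least $3/4$ in the original model.

\medskip
\noindent\textit{Step 4: the loss.} We have $\E\Psi'(t)\ge a\kappa/2$. The even terms of $g$ do not contribute to $u(x)$, so (\ref{lin}) gives
\[
L(E_n)\ge\frac{a^2\kappa^2}{4\ell^2}\sum_{i=1}^q\pi_i\,(1-v_i^\top\Theta_{E_n}v_i),\qquad
\pi_i=\E_x\big[b(x)^4\mathbf 1\{\theta_{c(x)}=\pm\mathbf e_i\}\big].
\]
Put $\bar\pi=\E b^4/q\ge1/(2q)$. If $q=1$, then $\pi_1=\bar\pi$. Otherwise $h^k\le e^4/n$, and the independence of the $\theta_c$ gives
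\[
\E\sum_i|\pi_i-\bar\pi|\le\Big(q\sum_cp_c^2\Big)^{1/2}\le(qh^k)^{1/2}=o(1).
\]
By Step 3, the sum in the bound for $L(E_n)$ is thus at least $1/8$ with probability at least $1/2$. The risk is therefore
\[
\gtrsim\min\big\{h^4,\ qh^2\sqrt{D/n}\big\}.
\]
If $K>2\lceil\ell\rceil$, then $h\ge1/e$ and $q\ge\min(K,\sqrt n)/2$, so this is $\gtrsim\min(1,K\sqrt{D/n})\gtrsim\min(1,Kr)$. Otherwise $K\lesssim1$ and $h^2=n^{-2/(K+3)}$. In that case either the minimum is $h^2\sqrt{D/n}$, or $h^2\sqrt{D/n}\le D/n$. Together with Step 1, this proves the first claim.

\medskip
\noindent\textit{Step 5: links that are not convex.} Take $k=\min(K-1,\lceil\ell\rceil)$, $q=1$, $h=n^{-2/(k+8)}$ and $a=h^2\ell^{-4}$. Let
\[
g=a\,b(x)^2\sin(y+\theta_{c(x)}),
\]
with independent uniform phases $\theta_c$. This link satisfies $(\mathscr A_3)$. The law of $Y$ given $X$, averaged over the phase, does not depend on $y$. Use it to define $P_0$, and let $\lambda_\theta$ be the likelihood ratio of one observation.

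The quantity $\gamma=\E_0[\mathbf 1_c(\lambda_\theta-1)(\lambda_{\theta'}-1)]$ has mean zero over the phases, and $|\gamma|\le Cp_ca^2\le1/n$. Hence $\E\chi_c^2=\E(1+\gamma)^n-1\le Cn^2p_c^2a^4$, and the divergence is at most $Cn^2h^ka^4=o(1)$. By (\ref{lin}),
\[
L(E_n)\ge e^{-1}a^2\,\E_x[b^4\cos^2\theta_{c(x)}]\,(1-v_1^\top\Theta_{E_n}v_1).
\]
Over the phases, the factor $\E_x[\cdot]$ has mean at least $1/4$ and variance at most $h^k=o(1)$. By Lemma \ref{fano}, the risk is $\gtrsim h^4\gtrsim n^{-8/(K+7)}$. \fin

\subsubsection{Proof of Theorem \ref{func}}

Let $D$ be the largest integer with $r(n,D,K)\le D^{-2s}$. Then $D$ is of order
\[
\min\Big\{n^{\frac1{2s+1}},\ n^{\frac{K+7}{(K+3)(4s+1)}}\Big\}.
\]
The first entry is at most the second exactly when $s(K-1)\le2$. So $r$ and $D^{-2s}$ are both of order $n^{-\rho}$, and Theorem \ref{upper} gives the upper bound.

For the lower bound, use the models of Steps 1 and 2 above, with $q=1$. They have $L(S_j)=0$ for $j\ge D$. For $K\le j<D$, the vector $x$ is determined by the first $j$ coordinates of $W$, so $L(S_j)\le\E\Var(g\,|\,x)$. In Step 1 this is $D/(n\ell)$. In Step 2 it is at most $C\ell^{-2}(a^2\kappa^2+e^{-\ell^2/2})$, by the Poincar\'e inequality. Both are at most $r\le j^{-2s}$. These models therefore belong to $\mathcal Q(K,s)$, and the minimax risk is $\gtrsim r$. \fin

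\end{document}
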